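\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{\Large An Exact Hansen--Jagannathan Specification Test for Factors of Any Strength and Many Assets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Specification tests that tolerate weak factors are usually conservative. Kong (2023) gives a Hansen--Jagannathan (HJ) test whose limiting null rejection probability equals the nominal level, but only for a fixed number of test assets and prescribed factor strengths. We obtain this equality for observed and omitted factors of every strength, testing all $N$ assets at once, whenever $N\to\infty$ and $N=o(T^2)$. Our test is asymptotically unbiased, detects misspecification at the optimal rate, and comes arbitrarily close to the power envelope when factors are strong and idiosyncratic errors are spherical. With normal errors its $p$-value is exactly uniform in finite samples, for any $N$ and any covariance matrix. With independent heteroskedastic data the error in level has a bound free of $N$ and of the factor strengths. The test changes the signs of subsample versions of the determinant in the numerator of the HJ distance, and it estimates no risk premium.
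\end{abstract}

\section{Introduction}

Linear factor models are commonly judged by the distance of Hansen and Jagannathan (1997), using the test of Jagannathan and Wang (1996). Many proposed factors are barely correlated with returns, and standard inference then breaks down (Kan and Zhang, 1999; Kleibergen, 2009; Gospodinov, Kan and Robotti, 2017).

Kong (2023) studies this problem for the HJ test and offers two remedies. The HJS test is conservative and is designed for a fixed number of assets. The HJN test uses a large cross-section, and its main guarantee (Theorem 4.2 there) is that the limiting null rejection probability \emph{equals} the level $\alpha$. That theorem has four restrictions. The number of tested assets is fixed. Every observed factor is either strong or has loadings of exact order $T^{-1/2}$. The omitted factors are strong. Finally, $N/T$ converges. Power is examined by simulation only, and a test with many test assets is left as an open problem.

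This paper removes the four restrictions and keeps the equality. Our main result, Theorem \ref{main}, shows that a determinant-based test, which we call HJD, has limiting rejection probability $\alpha$ along every sequence of correct models, and at least $\alpha$ along every other sequence. The loadings are unrestricted, all assets are tested, and $N$ may grow at any rate below $T^2$. We add one condition to those of Kong: idiosyncratic errors are independent of current and past latent factors. The theorem also gives the power of the test, and Theorem \ref{lower} gives matching limits for all tests. Two further results need no factor structure and hold for every $N$: the $p$-value is exactly uniform under normal errors, and nearly uniform for independent data with bounded kurtosis.

The squared HJ distance is a ratio of two determinants. Weak factors drive the denominator to zero, so we use only the numerator. Under the null there is a reflection that preserves the distribution of a subsample estimate and reverses the sign of all its maximal minors. The reflection depends on the unknown risk premia, but its effect on the minors does not. We can therefore run a randomization test without knowing the transformation that justifies it.

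The closest competitors bound the null rejection probability from above. This is true of the $\mathcal J$ test in Gospodinov, Kan and Robotti (2017) and of its instrumental variables counterpart in Guggenberger, Kleibergen, Mavroeidis and Chen (2012). It is also true of the sharper conditional tests of Guggenberger, Kleibergen and Mavroeidis (2019, 2024) and Hoekstra and Windmeijer (2026), which treat a fixed number of moments with Kronecker covariance and verify size numerically. Under general heteroskedasticity, the robust specification tests in Antoine and Lavergne (2026) and Moreira, Newey and Sharifvaghefi (2026) are conservative. The rank test of Chen and Fang (2019) attains its level at fixed matrices, which does not cover drifting loadings. With many assets, Carrasco and Nokho (2024) regularize the HJ distance for estimation and model comparison. Pesaran and Yamagata (2024) test models with traded factors, and Liu, Yan and Wang (2026) add latent factors that are strong enough to be estimated. We know of no earlier consistent specification test whose null rejection probability equals $\alpha$ at all identification strengths, either in finite samples or uniformly in the limit.

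Several ingredients are borrowed. Products across subsamples appear in Anatolyev and Mikusheva (2022) and Kong (2023), and the omission of diagonal terms in Chen and Qin (2010). Sign changes across a few blocks follow Canay, Romano and Shaikh (2017). Wang and Xu (2022) justify sign changes for quadratic statistics under arbitrary covariances. Leung and Drton (2018) and Sturma, Drton and Leung (2024) handle singular polynomial hypotheses by averaging unbiased estimates from many small groups. Theorem \ref{uniform} combines these last two ideas with the method of Mossel, O'Donnell and Oleszkiewicz (2010). Our screening step is the power enhancement device of Fan, Liao and Yao (2015). The new element is the use of the reflection symmetry. It gives exactness with a \emph{fixed} number of blocks, which is what preserves the optimal detection rate under weak factors.

Section \ref{sec:model} sets up the model and states two properties of minors. Section \ref{sec:test} defines the test and gives the results that hold for any $N$. Section \ref{sec:large} contains the main theorem. Proofs are in the appendices.

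We write $\iota$ for the $N\times1$ vector of ones, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\|X\|_a=(\E|X|^a)^{1/a}$ for a scalar random variable. The standard normal distribution function is $\Phi$, and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$. For a matrix $Y$ with at least as many rows as columns, $\omega(Y)$ is the vector of its maximal minors. It is multilinear and alternating in the columns of $Y$, and $\det(X'Y)=\omega(X)'\omega(Y)$ by the Cauchy--Binet formula.

\section{Models and Problems}\label{sec:model}

\subsection{Baseline model setting}

We observe $N$ gross returns $r_t$ and $K\ge1$ factors or proxies $g_t$ for $t=1,\dots,T$. Put $G_t=(1,g_t')'$ and $p=K+1$, and let $N>p$. Define $q=\E r_tG_t'$, and assume that $Q_r=\E r_tr_t'$ and $Q_G=\E G_tG_t'$ are positive definite. All population quantities may change with $N$ and $T$. The discount factor $G_t'\theta$ has pricing errors $d(\theta)=\iota-q\theta$, and the model is correct if
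\begin{equation}\label{null}
q\theta=\iota\quad\text{for some }\theta .
\end{equation}
Let $\delta^2(\theta)=d(\theta)'Q_r^{-1}d(\theta)$. The squared HJ distance is $\delta^2=\inf_\theta\delta^2(\theta)$. For a fixed bounded parameter set $\Theta$ we write $\delta_\Theta^2=\inf_{\theta\in\Theta}\delta^2(\theta)\ge\delta^2$.

For a positive definite $W$, let $W_\iota=W-W\iota\iota'W/(\iota'W\iota)$, so that $y'W_\iota y=\min_a(y-a\iota)'W(y-a\iota)$. Let $\rho_0^2\le\dots\le\rho_K^2$ be the eigenvalues of $Q_G^{-1/2}q'(Q_r^{-1})_\iota\, q\,Q_G^{-1/2}$. They are the squared uncentered canonical correlations between $G_t$ and zero-cost portfolios. Rescaling $\theta$ shows that
\[
\rho_0^2=\inf_{\theta\ne0}\frac{\delta^2(\theta)}{\E(G_t'\theta)^2}.
\]
Thus $\rho_0$ is the HJ distance relative to the size of the discount factor. Under the null $\rho_0=0$, and $\rho_1$ measures the strength of identification.

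\subsection{Problems and two properties of minors}

Let $H=(\iota,q)$. When $q$ has full column rank,
\[
\delta^2=\frac{\det(H'Q_r^{-1}H)}{\det(q'Q_r^{-1}q)} .
\]
With weak factors the denominator is of the same order as its sampling error, so the law of the sample ratio depends on loadings that cannot be estimated well enough. Whatever the rank of $q$, however, \eqref{null} implies
\begin{equation}\label{rank}
\rank H\le p,\qquad\text{equivalently}\qquad\omega(H)=0,\qquad\text{equivalently}\qquad\rho_0=0 .
\end{equation}
The law of a sample minor also depends on the loadings. The next two lemmas show that its symmetry and its zero mean do not.

\begin{lem}\label{reflect}
Let $Y=M+Z$ be $n\times j$ with $n\ge j\ge1$, where $M$ is fixed and the columns of $Z$ are independent $N(0,\Sigma)$ vectors.
\begin{itemize}
\item[(i)] If $\rank M<j$, then $\omega(Y)$ and $-\omega(Y)$ have the same law.
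\item[(ii)] If $n=j$, $\Sigma=I$ and $\det M\ge0$, then $Y$ can be coupled with a variable $D^0$, symmetric about zero, such that $\det Y\ge D^0$.
\end{itemize}
\noindent Proof: See Appendix \ref{appA}.
\end{lem}

\begin{lem}\label{mean}
Let $\xi_t=r_tG_t'$, $t=1,\dots,m$, be independent with mean $q$, and let $m\ge p$. Write $\xi_t^a$ for column $a$ of $\xi_t$, and $\widehat H=(\iota,m^{-1}\sum_t\xi_t)$. Then
\[
\omega(\widehat H)=m^{-p}\sum_{t_1,\dots,t_p\ \mathrm{distinct}}\omega(\iota,\xi_{t_1}^1,\dots,\xi_{t_p}^p),\qquad \E\,\omega(\widehat H)=\gamma_m\,\omega(H),
\]
where $\gamma_m=m^{-p}m!/(m-p)!$.

\noindent Proof: See Appendix \ref{appA}.
\end{lem}

Lemma \ref{mean} is a form of a classical identity for determinants of scatter matrices (H.~R. van der Vaart, 1965).

\section{Specification test with any $N$: HJD}\label{sec:test}

\subsection{HJD specification test}

\noindent\textbf{Step (1)}: Split the sample into an initial block $I_0$ of length $T_0$, followed by consecutive blocks $I_1,\dots,I_L$ of length $m\ge p$, where $L\ge2$. Compute a positive definite weighting matrix $W$ from $I_0$.

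\medskip\noindent\textbf{Step (2)}: For $1\le i\le L$ put $q_i=m^{-1}\sum_{t\in I_i}r_tG_t'$ and $H_i=(\iota,q_i)$. For $i<j$ compute
\begin{equation}\label{D}
D_{ij}=\det(H_i'WH_j)=(\iota'W\iota)\det(q_i'W_\iota q_j).
\end{equation}

\noindent\textbf{Step (3)}: For $\epsilon\in\{-1,1\}^L$ let $S(\epsilon)=\sum_{i<j}\epsilon_i\epsilon_jD_{ij}$. The HJD statistic is $S(\one)$, where $\one=(1,\dots,1)$. With $U$ uniform on $[0,1]$ and independent of the data, its $p$-value is
\[
\widehat\pi=2^{-L}\big(\#\{\epsilon:S(\epsilon)>S(\one)\}+U\,\#\{\epsilon:S(\epsilon)=S(\one)\}\big).
\]
Reject if $\widehat\pi\le\alpha$.

\medskip\noindent\textbf{Step (4)}: If a bounded set $\Theta$ is maintained, put $d_i(\theta)=\iota-q_i\theta$ and
\[
\widehat J=\inf_{\theta\in\Theta}\binom L2^{-1}\sum_{i<j}d_i(\theta)'Wd_j(\theta).
\]
Reject also if $T\widehat J>c_T\sqrt N$, where $c_T\to\infty$ as slowly as desired.

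\medskip
The variable $U$ only removes discreteness. If $\pm\one$ are the only ties, setting $U=1$ changes $\widehat\pi$ by at most $2^{1-L}$. Step (4) is there because a misspecified model with a useless factor still satisfies \eqref{rank}.

\subsection{Size and power}

\begin{theo}\label{exact}
Suppose that $r_t=B_iG_t+u_t$ for $t\in I_i$, $1\le i\le L$. Suppose that, given the whole factor path and the data in $I_0$, these $u_t$ are independent with $u_t\sim N(0,\Sigma_i)$. If $\rank(\iota,B_i)\le p$ for every $i$, then
\[
\P(\widehat\pi\le\alpha)=\alpha\qquad\text{for all }\alpha\in[0,1].
\]
\noindent Proof: See Appendix \ref{appA}.
\end{theo}

With constant coefficients $q=BQ_G$, so the rank condition is \eqref{rank}. The number of assets may exceed $T$ by any amount, and $\Sigma_i$ may contain any number of omitted factors. Betas, covariances and risk premia may even differ across blocks.

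The next result drops normality and the regression model. It allows the covariance of returns to depend on the factors.

\begin{theo}\label{uniform}
Let $(r_t,g_t)$ be i.i.d., and suppose that for some $\kappa\ge1$ and every $N\times p$ matrix $\Pi$,
\begin{equation}\label{kurt}
\|\tr\Pi'(r_tG_t'-q)\|_4\le\kappa\,\|\tr\Pi'(r_tG_t'-q)\|_2<\infty .
\end{equation}
If \eqref{rank} holds, then
\[
\sup_{\alpha\in[0,1]}|\P(\widehat\pi\le\alpha)-\alpha|\le CL^{-1/18},
\]
where $C$ depends only on $K$ and $\kappa$.

\noindent Proof: See Appendix \ref{appA}.
\end{theo}

For a fixed number of assets, this robustness has no first-order cost when the factors happen to be strong.

\begin{theo}\label{fixed}
Fix $N$ and $K$, and let $L,m\to\infty$ with $T_0/T\to0$. Let $(r_t,g_t)$ be i.i.d.\ for each $T$, with $\E\|r_tG_t'\|^4$ bounded. Suppose that $Q_r^{-1}$, its full-sample estimate and $W$ all converge in probability to a positive definite $W_*$.
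\begin{itemize}
\item[(i)] The probability that Step (4) rejects tends to zero if $T\delta_\Theta^2=O(1)$, and to one if $T\delta_\Theta^2/c_T\to\infty$.
\item[(ii)] Suppose that $q\to q_*$ of full column rank. Suppose also that, for a fixed $\theta$, $d(\theta)=O(T^{-1/2})$ and $\mathrm{Var}(r_tG_t'\theta)$ has a positive definite limit $V_*$. Then $\widehat\pi$ differs by $o_p(1)$ from the $p$-value of the conventional HJ test.
\end{itemize}
\noindent Proof: See Appendix \ref{appA}.
\end{theo}

Under the conditions of both theorems, the complete test therefore has limiting null rejection probability $\alpha$ at every factor strength, where Kong's Theorem 3.2 gives an inequality for HJS. Like HJS, it detects fixed misspecification when a factor is useless. Under strong identification it also has the local power of the conventional test.

\section{Specification testing with large $N$}\label{sec:large}

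\subsection{Main result}

We now work in the latent factor model behind the HJN test. The errors need not be normal, the factors may be serially dependent, and $L$ is fixed.

\begin{assumption}\label{ass}
Returns satisfy $r_t=\Lambda F_t+e_t$, where $(F_t,G_t)$ is stationary and of fixed dimension, and $\Lambda$ is an arbitrary nonrandom matrix. For a constant $C$:
\begin{itemize}
\item[(i)] $e_t$ has mean zero and covariance $\Omega_e$, and is independent of the collection $\big((G_s)_{s\le T},(F_s)_{s\le t},(e_s)_{s<t}\big)$. Moreover $\E(e_s'e_t)^4\le CN^2$ for $s\ne t$.
\item[(ii)] The eigenvalues of $\Omega_e$, $Q_G$ and $\E F_tF_t'$ lie in $[1/C,C]$, and $\E\|G_t\|^4\le C$.
\item[(iii)] On each block $I_i$, $0\le i\le L$, the averages of $F_tF_t'$ and $G_tG_t'$ differ from their means by $o_p(1)$, and the average of $F_tG_t'$ differs from its mean by $O_p(|I_i|^{-1/2})$.
\end{itemize}
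\end{assumption}

In Kong's model, $F_t$ stacks a constant, the priced latent factors and the omitted factors. Our moment conditions correspond to Assumptions 2.1, 2.2, B.1, C.3 and C.6 there, and the independence of $e_t$ from $(F_s)_{s\le t}$ is the addition mentioned in the introduction. We impose nothing on $\Lambda$ or on the correlation between $F_t$ and $g_t$.

Let $N,T\to\infty$ with $N=o(T^2)$. We can then choose $T_0$ and $W$ so that
\begin{equation}\label{W}
\frac{T_0}{\sqrt N}\to\infty,\qquad\frac{T_0}{\min(N,T)}\to0,\qquad W=\Big(I_N+\frac1N\sum_{t\in I_0}r_tr_t'\Big)^{-1}.
\end{equation}
This ridge version of the HJ weighting matrix suppresses the latent factors without counting or estimating them.

\begin{theo}\label{main}
Fix $\alpha\in(0,1)$ and $L$ with $2^{1-L}\le\alpha$. Let Assumption \ref{ass} and \eqref{W} hold along a sequence of models, and let $P_T$ be the rejection probability of the HJD test.
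\begin{itemize}
\item[(i)] If \eqref{null} holds with $\theta\in\Theta$, then $P_T\to\alpha$. If Step (4) is omitted, \eqref{rank} suffices.
\item[(ii)] Whether or not the model is correct, $\liminf P_T\ge\alpha$.
\item[(iii)] If $T\rho_0^2/\sqrt N\to\infty$, then $P_T\to1$. With Step (4), the same holds if $T\delta_\Theta^2/(c_T\sqrt N)\to\infty$.
\item[(iv)] If $\Omega_e$ is a multiple of $I_N$, $T\rho_1^2/\sqrt N\to\infty$ and $\liminf T\rho_0^2/\sqrt N\ge h$, then $\liminf P_T\ge\beta_L(h)$. Here $\beta_L(h)$ depends only on $L$, $h$ and $\alpha$, and
\[
\lim_{L\to\infty}\beta_L(h)=\Phi\big(h/\sqrt2-z_{1-\alpha}\big).
\]
\end{itemize}
\noindent Proof: See Appendix \ref{appB}.
\end{theo}

The sequence of loadings is arbitrary, so part (i) holds uniformly in factor strength. It covers useless factors, weak proxies of strong factors, and omitted factors too weak for principal components. At the 5\% level, six blocks are enough. Since $\rho_0\le1$, the first condition in part (iii) can hold only if $N=o(T^2)$.

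\subsection{Limits to power}

Consider the Gaussian models $r_t=\Lambda G_t+e_t$, with all $g_t\sim N(0,I_K)$ and $e_t\sim N(0,I_N)$ independent. They satisfy Assumption \ref{ass}. Call such a model correct if \eqref{null} holds with $\theta\in\Theta$.

\begin{theo}\label{lower}
Let $N,T\to\infty$ with $N=o(T^2)$, and let $\Theta$ contain a neighborhood of $(1,0,\dots,0)'$. Let $P_T$ be the rejection probability of any test in these Gaussian models.
\begin{itemize}
\item[(i)] Suppose that $\limsup P_T\le\alpha$ along every sequence of correct models. Then for each $h>0$ there is a sequence with $T\rho_0^2/\sqrt N\to h$ and $T\rho_1^2/\sqrt N\to\infty$ along which $\limsup P_T\le\Phi(h/\sqrt2-z_{1-\alpha})$.
\item[(ii)] Suppose that $P_T\to\alpha$ along every sequence of correct models. Then there is a sequence with $T\delta^2/\sqrt N\to\infty$ along which $\limsup P_T\le\alpha$.
\end{itemize}
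\noindent Proof: See Appendix \ref{appB}.
\end{theo}

Part (i) transfers the familiar bound for Gaussian signal detection (Ingster and Suslina, 2003) to this problem. It shows that the rate for $\rho_0^2$ in Theorem \ref{main}(iii) and the limit in Theorem \ref{main}(iv) cannot be improved, even by a conservative test. Part (ii) shows that the factor $c_T$ cannot be replaced by a constant in any test with the property in Theorem \ref{main}(i). Andrews (2012) finds a related cost of exact null rejection probabilities for moment inequalities.

\section{Conclusions}

An HJ specification test can reject correct models with probability $\alpha$ at every factor strength, while testing a large cross-section at the optimal rate. Our results concern testing only, and we neither use nor improve Kong's four-pass estimator. Under weak identification we establish the optimal rate but not the optimal constant, and splitting the sample may cost power there. The exponent in Theorem \ref{uniform} has not been optimized, and we have not studied the choice of $L$ by simulation.

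\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anatolyev, S. and A. Mikusheva (2022). Factor models with many assets: strong factors, weak factors, and the two-pass procedure. \emph{Journal of Econometrics} 229.

Andrews, D. W. K. (2012). Similar-on-the-boundary tests for moment inequalities exist, but have poor power. Cowles Foundation Discussion Paper 1815R.

Antoine, B. and P. Lavergne (2026). Pivotal and identification-robust nonparametric inference in linear IV models. arXiv:2606.12185.

Canay, I. A., J. P. Romano and A. M. Shaikh (2017). Randomization tests under an approximate symmetry assumption. \emph{Econometrica} 85.

Carbery, A. and J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. \emph{Mathematical Research Letters} 8.

Carrasco, M. and C. Nokho (2024). Hansen--Jagannathan distance with many assets. Working paper, Universit\'e de Montr\'eal.

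Chen, Q. and Z. Fang (2019). Improved inference on the rank of a matrix. \emph{Quantitative Economics} 10.

Chen, S. X. and Y.-L. Qin (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Annals of Statistics} 38.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. \emph{Probability Theory and Related Fields} 75.

Fan, J., Y. Liao and J. Yao (2015). Power enhancement in high-dimensional cross-sectional tests. \emph{Econometrica} 83.

Gospodinov, N., R. Kan and C. Robotti (2017). Spurious inference in reduced-rank asset-pricing models. \emph{Econometrica} 85.

Guggenberger, P., F. Kleibergen and S. Mavroeidis (2019). A more powerful subvector Anderson Rubin test in linear instrumental variables regression. \emph{Quantitative Economics} 10.

Guggenberger, P., F. Kleibergen and S. Mavroeidis (2024). A powerful subvector Anderson--Rubin test in linear instrumental variables regression with conditional heteroskedasticity. \emph{Econometric Theory} 40.

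Guggenberger, P., F. Kleibergen, S. Mavroeidis and L. Chen (2012). On the asymptotic sizes of subset Anderson--Rubin and Lagrange multiplier tests in linear instrumental variables regression. \emph{Econometrica} 80.

Hansen, L. P. and R. Jagannathan (1997). Assessing specification errors in stochastic discount factor models. \emph{Journal of Finance} 52.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. \emph{Annals of Mathematical Statistics} 23.

Hoekstra, J. and F. Windmeijer (2026). Best feasible conditional critical values for a more powerful subvector Anderson--Rubin test. arXiv:2601.17843.

Ingster, Yu. I. and I. A. Suslina (2003). \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer.

Jagannathan, R. and Z. Wang (1996). The conditional CAPM and the cross-section of expected returns. \emph{Journal of Finance} 51.

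Kan, R. and C. Zhang (1999). Two-pass tests of asset pricing models with useless factors. \emph{Journal of Finance} 54.

Kleibergen, F. (2009). Tests of risk premia in linear factor models. \emph{Journal of Econometrics} 149.

Kong, L. (2023). Weak (proxy) factors robust Hansen--Jagannathan distance for linear asset pricing models. arXiv:2307.14499.

Leung, D. and M. Drton (2018). Algebraic tests of general Gaussian latent tree models. \emph{Advances in Neural Information Processing Systems} 31.

Liu, A., G. Yan and Z. Wang (2026). Adaptive tests of pricing restrictions with observed and latent factors. arXiv:2611.25549.

Moreira, M. J., W. K. Newey and M. Sharifvaghefi (2026). An algebraic approach to continuously updating GMM: estimation and inference. arXiv:2609.36445.

Mossel, E., R. O'Donnell and K. Oleszkiewicz (2010). Noise stability of functions with low influences: invariance and optimality. \emph{Annals of Mathematics} 171.

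Pesaran, M. H. and T. Yamagata (2024). Testing for alpha in linear factor pricing models with a large number of securities. \emph{Journal of Financial Econometrics} 22.

Sturma, N., M. Drton and D. Leung (2024). Testing many constraints in possibly irregular models using incomplete U-statistics. \emph{Journal of the Royal Statistical Society, Series B} 86.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

van der Vaart, H. R. (1965). A note on Wilks' internal scatter. \emph{Annals of Mathematical Statistics} 36.

Wang, R. and W. Xu (2022). An approximate randomization test for the high-dimensional two-sample Behrens--Fisher problem under arbitrary covariances. \emph{Biometrika} 109.
\par}

\appendix
\section{Proofs related to Sections \ref{sec:model} and \ref{sec:test}}\label{appA}

Put $\sigma_\epsilon=\sum_{i<j:\,\epsilon_i\ne\epsilon_j}D_{ij}$. Since $S(\one)-S(\epsilon)=2\sigma_\epsilon$,
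\[
\widehat\pi=\pi(D,U):=2^{-L}\sum_\epsilon\big(1\{\sigma_\epsilon<0\}+U\,1\{\sigma_\epsilon=0\}\big).
\]
We use three facts about this $p$-value. When they are random, $\epsilon$ and $\tilde\epsilon$ denote uniform sign vectors independent of each other and of everything else.

\begin{itemize}
\item[(P1)] The function $\pi$ is unchanged when $D$ is multiplied by a positive number, and is nonincreasing in each $D_{ij}$. It is continuous wherever $\sigma_\epsilon\ne0$ for all $\epsilon\ne\pm\one$. Because of $U$, the law of $\pi(D,U)$ has no atoms. All of this is read off the formula.
\item[(P2)] If $(\epsilon_i\epsilon_jD_{ij})$ has the law of $(D_{ij})$ for every fixed $\epsilon$, then $\pi(D,U)$ is uniform. Indeed, we may replace $D$ by $(\epsilon_i\epsilon_jD_{ij})$ with random $\epsilon$. Given $D$, the $p$-value is then the randomized probability integral transform of $-S(\epsilon)$.
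\item[(P3)] (Hoeffding, 1952.) Suppose that $(X(\epsilon),X(\tilde\epsilon))$ converges in law to two independent variables with the same continuous distribution function. Then the distribution function of $X(\epsilon)$ given the data converges to that function, uniformly and in probability.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{reflect}]
(i) Take a unit vector $v$ with $Mv=0$, and put $R=I-2vv'$. Then $MR=M$, and $ZR$ has the law of $Z$ because $R$ is orthogonal. Hence $YR$ has the law of $Y$. But $\omega(YR)=\det(R)\,\omega(Y)=-\omega(Y)$.

(ii) Let $Z_u$, $u\ge0$, be a matrix of independent standard Brownian motions, and take $Y=M+Z_1$. Let $\tau$ be the first time at which $M+Z_u$ is singular. On $\{\tau\le1\}$, the strong Markov property and part (i) show that $\det Y$ is symmetric given the path up to $\tau$. On $\{\tau>1\}$, continuity gives $\det Y>0$. Let $D^0=\det Y$ on the first event, and let $D^0$ be $\det Y$ times an independent fair sign on the second.
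\end{proof}

\begin{proof}[Proof of Lemma \ref{mean}]
Expand $\omega(\widehat H)$ by linearity in its last $p$ columns. All columns of $\xi_t$ are multiples of $r_t$, so a term with a repeated date vanishes. Each remaining term has mean $\omega(H)$, by independence and multilinearity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
Condition on the factor path and the data in $I_0$. By \eqref{D}, $D_{ij}$ is a common positive multiple of $\omega_i'\omega_j$, where the vectors $\omega_i=\omega(W_\iota^{1/2}q_i)$ are independent. By (P2), it suffices to show that each $\omega_i$ is symmetric.

Let $\widehat Q_i=m^{-1}\sum_{t\in I_i}G_tG_t'$. If $\widehat Q_i$ is singular, then $\rank q_i<p$ and $\omega_i=0$. Otherwise $\omega_i$ is a fixed multiple of $\omega(Y_i)$, where
\[
Y_i=\sqrt m\,W_\iota^{1/2}q_i\widehat Q_i^{-1/2}=\sqrt m\,W_\iota^{1/2}B_i\widehat Q_i^{1/2}+m^{-1/2}\sum_{t\in I_i}W_\iota^{1/2}u_tG_t'\widehat Q_i^{-1/2}.
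\]
The second term has independent $N(0,W_\iota^{1/2}\Sigma_iW_\iota^{1/2})$ columns. The rank condition gives $b\ne0$ with $B_ib$ a multiple of $\iota$. Since $W_\iota\iota=0$, the first term has rank less than $p$. Lemma \ref{reflect}(i) applies.
\end{proof}

For Theorem \ref{uniform} we need a vector form of Bonami's inequality.

\begin{lem}\label{bonami}
Let $x_1,\dots,x_n$ be independent random vectors with $\|v'(x_t-\E x_t)\|_4\le\kappa\|v'(x_t-\E x_t)\|_2<\infty$ for all $v$ and $t$, where $\kappa\ge1$. If $f$ is a polynomial of degree at most $\nu$ that is affine in each $x_t$, then $\|f\|_4\le(2\kappa)^\nu\|f\|_2$.
\end{lem}

\begin{proof}
Use induction on $n$, the cases $n=0$ and $\nu=0$ being trivial. Let $(\eta_k)$ be an $L^2$-orthonormal basis of the span of the coordinates of $x_n-\E x_n$. Write $f=a+b$ with $b=\sum_kb_k\eta_k$. Here $a$ and $b_k$ are polynomials of the same type in $x_1,\dots,x_{n-1}$, of degrees at most $\nu$ and $\nu-1$. Let $\E_n$ integrate over $x_n$. Since $\E_nb=0$ and $4|ab^3|\le2a^2b^2+2b^4$,
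\[
\E_nf^4\le a^4+8a^2\E_nb^2+3\E_nb^4\le\Big(a^2+4\kappa^2\sum_kb_k^2\Big)^2 .
\]
Minkowski's inequality and the induction hypothesis give
\[
\|f\|_4^2\le\|a\|_4^2+4\kappa^2\sum_k\|b_k\|_4^2\le(2\kappa)^{2\nu}\Big(\|a\|_2^2+\sum_k\|b_k\|_2^2\Big)=(2\kappa)^{2\nu}\|f\|_2^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{uniform}]
Condition on the data in $I_0$. Constants below depend only on $K$ and $\kappa$. Put $\omega_i=\omega(W^{1/2}H_i)$, which is a linear function of $\omega(H_i)$, so that $D_{ij}=\omega_i'\omega_j$. By Lemmas \ref{mean} and \ref{bonami}, the $\omega_i$ are i.i.d.\ with mean zero, and $\|v'\omega_i\|_4\le(2\kappa)^p\|v'\omega_i\|_2$ for all $v$. Let $V$ be their covariance. If $V=0$, then $\widehat\pi=U$. Otherwise rescale so that $\tr V^2=1$.

Let $X(\epsilon)=S(\epsilon)/L$. Let $X^*=L^{-1}\sum_{i<j}\omega_i^{*\prime}\omega_j^*$ with independent $\omega_i^*\sim N(0,V)$, and let $F$ be the distribution function of $X^*$. The variance of $X^*$ is $(L-1)/(2L)\ge1/4$. Carbery and Wright (2001, Theorem 8) show that $\P(|f|\le\eta\|f\|_2)\le C\sqrt\eta$, with an absolute constant, for every nonzero quadratic polynomial $f$ in Gaussian variables. Hence $F$ is continuous and
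\begin{equation}\label{cw}
\sup_x\{F(x+\eta)-F(x-\eta)\}\le C\sqrt\eta .
\end{equation}

Take $\eta=L^{-1/9}$. Let $\psi_x$ be a smooth function with $1\{y\le x\}\le\psi_x(y)\le1\{y\le x+\eta\}$ and $k$th derivative bounded by $C\eta^{-k}$ for $k\le3$. Put $\mu_x=\E\psi_x(X^*)$. We claim that
\begin{equation}\label{lind}
|\E\psi_x(X(\one))-\mu_x|+|\E\psi_x(X(\epsilon))-\mu_x|+|\E\psi_x(X(\epsilon))\psi_x(X(\tilde\epsilon))-\mu_x^2|\le C\eta^{3/2}.
\end{equation}
For the last term, replace the pairs $(\epsilon_i\omega_i,\tilde\epsilon_i\omega_i)$ one at a time by pairs of independent $N(0,V)$ vectors. The first two moments agree, and both statistics are affine in the pair being replaced. Its contribution to either statistic has the form $L^{-1}x_i'\sum_{j\ne i}x_j$, where the $x_j$ are independent, centered and have covariance $V$. This has variance at most $1/L$, and so has third absolute moment at most $CL^{-3/2}$ by Lemma \ref{bonami}. By Taylor's theorem, the $L$ replacements change the expectation by at most $C\eta^{-3}L^{-1/2}=C\eta^{3/2}$. The other two terms follow in the same way, with single vectors in place of pairs.

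By \eqref{lind}, the conditional mean of $\psi_x(X(\epsilon))$ given the data differs from $\mu_x$ by at most $C\eta^{3/2}$ in mean square. Let $\widehat F$ be the distribution function of $X(\epsilon)$ given the data. Chebyshev's inequality at $x$ and $x-\eta$, together with \eqref{cw} and \eqref{lind}, gives a constant $C_1$ such that for every $x$,
\[
\P\big(|\widehat F(x)-F(x)|>C_1\sqrt\eta\big)\le C\sqrt\eta,\qquad|\P(X(\one)\le x)-F(x)|\le C\sqrt\eta .
\]
Choose $x_\pm$ with $F(x_\pm)=1-\alpha\pm2C_1\sqrt\eta$. If either value lies outside $(0,1)$, the corresponding one-sided bound in the theorem is trivial. Outside an event of probability $C\sqrt\eta$, the inequality $X(\one)>x_+$ implies $\widehat\pi\le1-\widehat F(x_+)<\alpha$, and $X(\one)\le x_-$ implies $\widehat\pi\ge1-\widehat F(x_-)>\alpha$. Therefore $|\P(\widehat\pi\le\alpha)-\alpha|\le C\sqrt\eta=CL^{-1/18}$.
\end{proof}

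\begin{proof}[Proof of Theorem \ref{fixed}]
(i) Let $\bar d$ be the average of the $d_i$. The criterion in Step (4) equals
\[
\bar d'W\bar d-\frac1{L(L-1)}\sum_i(d_i-\bar d)'W(d_i-\bar d).
\]
Uniformly on $\Theta$, the second term is $O_p(1/T)$, because $\E\|q_i-q\|^2=O(1/m)$, and $\bar d-d=O_p(T^{-1/2})$. Both claims follow.

(ii) Evaluate $d$ and $d_i$ at the given $\theta$. By Lemma \ref{mean}, $\omega(H_i)$ is $\gamma_m=1+O(1/m)$ times a U-statistic of order $p$ whose kernel has bounded second moment. The Hoeffding decomposition (A.~W. van der Vaart, 1998, Chapters 11--12) gives
\[
\omega(H_i)=\omega(\iota,q)+\sum_{a=1}^p\omega(\iota,q^1,\dots,q_i^a-q^a,\dots,q^p)+O_{L^2}(1/m),
\]
where superscripts denote columns. Substitute $\iota=q\theta+d$ and use alternation. This yields $\omega(H_i)=\omega(d_i,q)+\varrho_i$ with $\E\|\varrho_i\|^2=O(m^{-2})$. The $\varrho_i$ are independent, and Lemma \ref{mean} gives $\E\varrho_i=(\gamma_m-1)\,\omega(d,q)=O(m^{-1}T^{-1/2})$. So $\sqrt{m/L}\sum_i\epsilon_i\varrho_i\to0$ in $L^2$, uniformly over fixed $\epsilon$.

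By Cauchy--Binet, $D_{ij}$ is a bilinear form in $\omega(H_i)$ and $\omega(H_j)$ with coefficients continuous in $W$. Define $D_{ij}$ by \eqref{D} for all $i,j$. The $p$-value is unchanged if $S(\epsilon)$ is replaced by
\[
X(\epsilon)=\frac mL\sum_{i,j}\frac{\epsilon_i\epsilon_jD_{ij}}{\det(q_*'W_*q_*)}=x(\epsilon)'W_\perp x(\epsilon)+o_p(1),
\]
where $x(\epsilon)=\sqrt{m/L}\sum_i\epsilon_id_i$ and $W_\perp=W_*-W_*q_*(q_*'W_*q_*)^{-1}q_*'W_*$. The expansion holds for $\epsilon=\one$ and for random $\epsilon$.

The vectors $\sqrt m\,d_i$ have bounded fourth moments and second moment matrix tending to $V_*$. Hence $(x(\epsilon),x(\tilde\epsilon))$ converges to two independent $N(0,V_*)$ vectors. By (P3),
\[
\widehat\pi=1-F\big(x(\one)'W_\perp x(\one)\big)+o_p(1),
\]
where $F$ is the continuous distribution function of $x'W_\perp x$ for $x\sim N(0,V_*)$. The conventional statistic is $T\widehat d'\widehat W_\perp\widehat d$, with full-sample versions of $d(\theta)$ and $W_\perp$. It equals $x(\one)'W_\perp x(\one)+o_p(1)$ because $T_0/T\to0$. Its weighted chi-square reference distribution converges to $F$, because the conventional estimators of $\theta$ and $V_*$ are consistent when $q_*$ has full rank.
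\end{proof}

\section{Proofs related to Section \ref{sec:large}}\label{appB}

In the proof of Theorem \ref{main} we take $Q_G=I$. This loses nothing: replacing $G_t$ by $Q_G^{-1/2}G_t$ multiplies all $D_{ij}$ by the same positive number and maps $\Theta$ into a bounded set. Let $\mathcal F$ be generated by $(G_t)_{t\le T}$ and $(F_t,e_t)_{t\in I_0}$. Given $\mathcal F$, the later $e_t$ are independent and keep their laws. Put $s_N=\|\Omega_e\|_F$, which is of exact order $\sqrt N$, and write
\[
\Delta_i=\sqrt m(q_i-q)=\Lambda\zeta_i+E_i,\qquad E_i=m^{-1/2}\sum_{t\in I_i}e_tG_t' .
\]
Here $\zeta_i=m^{-1/2}\sum_{t\in I_i}(F_tG_t'-\E F_tG_t')=O_p(1)$.

\begin{lem}\label{expand}
Let Assumption \ref{ass} and \eqref{W} hold, with $L$ fixed. Let $\Upsilon$ be $W$ or $W_\iota$.
\begin{itemize}
\item[(a)] If $O$ is $\mathcal F$-measurable with at most $p+1$ columns, which are orthonormal, then $O'\Upsilon^{1/2}\Delta_i=o_p(N^{1/4})$.
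\item[(b)] For $i<j$, $\Delta_i'\Upsilon\Delta_j=E_i'E_j+o_p(\sqrt N)$.
\item[(c)] The law of $(E_i'E_j/s_N)_{i<j}$ given $\mathcal F$ converges in probability to that of $p\times p$ matrices $(Z_{ij})_{i<j}$ whose entries are all independent $N(0,1)$.
\item[(d)] $H'WH\succeq(1-o_p(1))\,\lambda_{\min}(\Omega_e)\,H'Q_r^{-1}H$.
\end{itemize}
\end{lem}

\begin{proof}
Stack the observations of $I_0$ in rows as $\mathbf R=\mathbf F\Lambda'+\mathbf E$. With probability tending to one,
\[
\Lambda=(\mathbf R-\mathbf E)'\mathbf F(\mathbf F'\mathbf F)^{-1},
\]
and $\|(\mathbf F'\mathbf F)^{-1}\|=O_p(1/T_0)$. The definition of $W$ gives $\mathbf RW\mathbf R'\preceq NI$ and $W\preceq I$. Assumption \ref{ass}(i) gives $\E\|\mathbf E'\mathbf F\|_F^2=O(NT_0)$. Since $\Upsilon\preceq W$, it follows that
\begin{equation}\label{hedge}
\|\Upsilon^{1/2}\Lambda\|^2=O_p(N/T_0)=o_p(\sqrt N).
\end{equation}
Let $\widehat Q_i=m^{-1}\sum_{t\in I_i}G_tG_t'=I+o_p(1)$. For an $\mathcal F$-measurable matrix $B$,
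\begin{equation}\label{second}
\E(\|B'E_i\|_F^2\mid\mathcal F)=\tr(B'\Omega_eB)\tr\widehat Q_i .
\end{equation}

(a) This follows from \eqref{hedge} and from \eqref{second} with $B=\Upsilon^{1/2}O$.

(b) The three terms containing $\Lambda$ are $o_p(\sqrt N)$, by \eqref{hedge} and by \eqref{second} with $B=\Upsilon\Lambda$. The matrix $I-\Upsilon$ has eigenvalues in $[0,1]$ and rank at most $T_0+1$. Hence
\[
\E\big(\|E_i'(I-\Upsilon)E_j\|_F^2\mid\mathcal F\big)=\tr\big[\{(I-\Upsilon)\Omega_e\}^2\big]\tr\widehat Q_i\tr\widehat Q_j=O_p(T_0)=o_p(N).
\]

(c) We use de Jong (1987, Proposition 3.2). Let $V_{st}=V_{ts}$ be functions of pairs $(e_s,e_t)$ of independent variables, with zero conditional mean given either argument. Let $\sigma^2$ be the variance of $\sum_{s<t}V_{st}$. Then this sum divided by $\sigma$ is asymptotically $N(0,1)$ if the sums over distinct indices of $\E V_{st}^4$, $\E V_{st}^2V_{su}^2$ and $\E V_{st}V_{tu}V_{uv}V_{vs}$ are all $o(\sigma^4)$.

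For fixed matrices $B_{ij}$, not all zero,
\[
\sum_{i<j}\tr(B_{ij}'E_i'E_j)=\sum_{s<t}a_{st}\,e_s'e_t,
\]
where $a_{st}=G_s'B_{ij}G_t/m$ for $s\in I_i$, $t\in I_j$, $1\le i<j$, and $a_{st}=0$ otherwise. The conditional variance is
\[
s_N^2\sum_{i<j}\tr(B_{ij}'\widehat Q_iB_{ij}\widehat Q_j)=s_N^2\Big(\sum_{i<j}\|B_{ij}\|_F^2+o_p(1)\Big).
\]
With $w_t=\|G_t\|/\sqrt m$ we have $|a_{st}|\le Cw_sw_t$, $\sum w_t^2=O_p(1)$ and $\sum w_t^4=O_p(1/T)$. By Cauchy--Schwarz, the first two sums in de Jong's condition are at most $CN^2(\sum w_t^4)(\sum w_t^2)^2=o_p(N^2)$. The third is at most $C\tr(\Omega_e^4)(\sum w_t^2)^4=O_p(N)$ in absolute value. Apply the proposition conditionally, along subsequences on which these relations hold almost surely, and use the Cram\'er--Wold device.

(d) Take $y\ne0$ in the column space of $H$, and put $w=Q_r^{-1}y$. Cauchy--Schwarz gives
\[
y'Wy\ge\frac{(w'Q_rw)^2}{w'W^{-1}w},\qquad w'W^{-1}w=\|w\|^2+\|\mathbf Rw\|^2/N .
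\]
Since $Q_r\succeq\Omega_e$, we have $\|w\|^2\le w'Q_rw/\lambda_{\min}(\Omega_e)$. Let $(w_a)$ be a $Q_r$-orthonormal basis of the column space of $Q_r^{-1}H$. Then $\|\mathbf Rw\|^2\le w'Q_rw\sum_a\|\mathbf Rw_a\|^2$, and the sum has mean at most $(p+1)T_0=o(N)$. As $w'Q_rw=y'Q_r^{-1}y$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{The screening step.} For $i<j$,
\[
m\,d_i(\theta)'Wd_j(\theta)=m\,d(\theta)'Wd(\theta)-\sqrt m\,d(\theta)'W(\Delta_i+\Delta_j)\theta+\theta'\Delta_i'W\Delta_j\theta .
\]
The last term is $O_p(\sqrt N)$ uniformly on $\Theta$, by Lemma \ref{expand}(b) and (c). If $d(\theta)=0$ for some $\theta\in\Theta$, then $T\widehat J\le O_p(\sqrt N)$, and Step (4) rejects with probability tending to zero.

In general, $W^{1/2}d(\theta)$ lies in the column space of $W^{1/2}H$. By Lemma \ref{expand}(a), the middle term is then at most $\frac12m\,d(\theta)'Wd(\theta)+o_p(\sqrt N)$ in absolute value, uniformly on $\Theta$. Lemma \ref{expand}(d) gives
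\[
m\widehat J\ge\tfrac12(1-o_p(1))\lambda_{\min}(\Omega_e)\,m\delta_\Theta^2-O_p(\sqrt N).
\]
Since $m/T\to1/L$, this proves the second claim in (iii). Step (4) can only add rejections, so for the other claims it remains to study $\widehat\pi$.

\emph{The limit of the $p$-value.} Define the $\mathcal F$-measurable matrices
\[
A=m\,q'W_\iota q/s_N,\qquad\Psi=(I+A)^{-1/2}.
\]
Take a polar decomposition $\sqrt{m/s_N}\,W_\iota^{1/2}q=OA^{1/2}$, and put $\Xi_i=O'W_\iota^{1/2}\Delta_i/\sqrt{s_N}$. By Lemma \ref{expand}(a) and (b), $\Xi_i=o_p(1)$ and
\[
m\,q_i'W_\iota q_j/s_N=A+A^{1/2}\Xi_j+\Xi_i'A^{1/2}+E_i'E_j/s_N+o_p(1).
\]
Multiply by $\Psi$ on both sides. We have $\Psi A\Psi=I-\Psi^2$, $\|\Psi\|\le1$ and $\|\Psi A^{1/2}\|\le1$. So the $D_{ij}$ are a common positive multiple of
\[
\det\big(I-\Psi^2+\Psi(E_i'E_j/s_N)\Psi+o_p(1)\big).
\]
The matrix $\Psi$ lies in a compact set. By Lemma \ref{expand}(c), every subsequence therefore has a further subsequence along which $(\Psi,(E_i'E_j/s_N))$ converges in law to $(\Psi_*,(Z_{ij}))$, with $\Psi_*$ independent of $(Z_{ij})$. It suffices to prove each claim along such a subsequence.

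Condition on $\Psi_*$, and let $k$ be its rank. Let $\Psi_+$ be the diagonal matrix of its nonzero eigenvalues, and put $A_+=\Psi_+^{-2}-I_k\succeq0$. Passing to an eigenbasis of $\Psi_*$ shows that the limiting determinants are $\det(\Psi_+)^2$ times
\[
D_{ij}^*=\det(A_++Z_{ij}^+),\qquad i<j,
\]
where the $Z_{ij}^+$ are independent $k\times k$ standard Gaussian matrices. If $k=0$, then all $D_{ij}^*=1$. If $k\ge1$, the $D_{ij}^*$ are independent and have no atoms, being nonconstant polynomials in Gaussian variables. In both cases $\sigma_\epsilon\ne0$ almost surely for $\epsilon\ne\pm\one$. By (P1) and the continuous mapping theorem,
\[
\P(\widehat\pi\le\alpha)\to\P\big(\pi(D^*,U)\le\alpha\big).
\]
On $\{k=0\}$ we have $\pi(D^*,U)=2^{1-L}U\le\alpha$.

\emph{Part (i).} Under \eqref{rank} the matrix $A$ is singular, so $\|\Psi\|=1$ and $\|\Psi_*\|=1$. Thus $k\ge1$ and $A_+$ is singular. By Lemma \ref{reflect}(i), the $D_{ij}^*$ are independent and symmetric given $\Psi_*$. By (P2), $\pi(D^*,U)$ is uniform.

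\emph{Part (ii).} On $\{k\ge1\}$ we have $\det A_+\ge0$. Given $\Psi_*$, Lemma \ref{reflect}(ii) provides independent symmetric variables $D_{ij}^0\le D_{ij}^*$. By (P1), $\pi(D^*,U)\le\pi(D^0,U)$, and the right side is uniform by (P2).

\emph{Part (iii).} Minimizing both quadratic forms in Lemma \ref{expand}(d) over the coefficient of $\iota$ shows that the ordered eigenvalues $a_0\le\dots\le a_K$ of $A$ satisfy
\begin{equation}\label{eig}
a_j\ge(1-o_p(1))\,\frac{\lambda_{\min}(\Omega_e)}{s_N}\,\frac{T\rho_j^2}{L}.
\end{equation}
If $T\rho_0^2/\sqrt N\to\infty$, then $\Psi_*=0$, so $k=0$.

\emph{Part (iv).} Now $\lambda_{\min}(\Omega_e)/s_N=N^{-1/2}$. By \eqref{eig}, either $k=0$, or $k=1$ and $A_+\ge h/L$. By monotonicity of $\pi$, the limiting rejection probability is at least
\[
\beta_L(h):=\P\big(\pi((h/L+z_{ij})_{i<j},U)\le\alpha\big),
\]
with independent $z_{ij}\sim N(0,1)$. For this array put $X(\epsilon)=\binom L2^{-1/2}S(\epsilon)$, and let $L\to\infty$. Then $X(\one)\to_dN(h/\sqrt2,1)$. Given random $(\epsilon,\tilde\epsilon)$, the pair $(X(\epsilon),X(\tilde\epsilon))$ is normal with unit variances. Its means and its correlation are $O_p(1/L)$, because $\sum_{i<j}\epsilon_i\epsilon_j=O_p(L)$. By (P3), the $p$-value is $1-\Phi(X(\one))+o_p(1)$. Hence $\beta_L(h)\to\Phi(h/\sqrt2-z_{1-\alpha})$.
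\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $n=N-1$, and let the columns of the $N\times n$ matrix $P$ be an orthonormal basis of the orthogonal complement of $\iota$. Take $\Lambda=(\iota,0,\dots,0)+PB$, so that $q=\Lambda$. For a fixed $p\times p$ matrix $A\succeq0$, draw the rows of $B$ independently from $N(0,A/(T\sqrt n))$. Let $\bar P_T(A)$ be the rejection probability averaged over this prior.

Under the prior, $TB'B/\sqrt n\to_pA$. Also $(Q_r^{-1})_\iota=P(P'Q_rP)^{-1}P'$, so the $\rho_j^2$ are the eigenvalues of $B'(I+BB')^{-1}B$. Since $\sqrt N/T\to0$, the numbers $T\rho_j^2/\sqrt N$ converge in probability to the eigenvalues of $A$. If $A\theta=0$ for some $\theta\in\Theta$ with first coordinate one, then $B\theta=0$ almost surely, and the prior is supported on correct models.

Let $\mathbf G$ and $\mathbf X$ have rows $G_t'$ and $r_t'P$, and put $Y=\mathbf X'\mathbf G(\mathbf G'\mathbf G)^{-1/2}$. Given $\mathbf G$, this statistic is sufficient for $A$. Its rows are independent $N(0,I+A_T/\sqrt n)$, where $A_T=(\mathbf G'\mathbf G/T)^{1/2}A(\mathbf G'\mathbf G/T)^{1/2}\to_pA$. Under $A=0$, the log likelihood ratio of $A$ to $0$ is
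\[
-\frac n2\log\det\Big(I+\frac{A_T}{\sqrt n}\Big)+\frac12\tr\Big[Y'Y\Big\{I-\Big(I+\frac{A_T}{\sqrt n}\Big)^{-1}\Big\}\Big]=\frac12\tr(A\Gamma_n)-\frac14\tr A^2+o_p(1),
\]
where $\Gamma_n=(Y'Y-nI)/\sqrt n\to_d\Gamma$. The limit $\Gamma$ is symmetric, with independent centered normal entries of variance two on the diagonal and one above it.

Let $\varphi_T\in[0,1]$ be the test function. Every subsequence has a further subsequence along which $(\varphi_T,\Gamma_n)\to_d(\varphi,\Gamma)$ under $A=0$. By Le Cam's third lemma (A.~W. van der Vaart, 1998, Theorem 6.6), along it
\[
\bar P_T(A)\to\beta(A):=\E\big[\varphi\exp\{\tfrac12\tr(A\Gamma)-\tfrac14\tr A^2\}\big]\qquad\text{for all }A\succeq0 .
\]
The function $\beta$ is real analytic, and it is the power function of a test based on one observation of $A+\Gamma$.

(i) For $a\ge h$ we have $\beta(\diag(0,a,\dots,a))\le\alpha$. Changing the first diagonal entry to $h$ only shifts one $N(0,2)$ coordinate by $h$. The Neyman--Pearson lemma gives $\beta(\diag(h,a,\dots,a))\le\Phi(h/\sqrt2-z_{1-\alpha})$. As the subsequence was arbitrary, the same bound holds for $\limsup\bar P_T(\diag(h,a,\dots,a))$. So for all large $T$ there is a model with
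\[
|T\rho_0^2/\sqrt N-h|\le1/a,\qquad T\rho_1^2/\sqrt N\ge a-1,\qquad P_T\le\Phi(h/\sqrt2-z_{1-\alpha})+1/a .
\]
Let $a$ grow slowly with $T$.

(ii) Put $A_u=a\,v_uv_u'$ with $a>0$ and $v_u=(\sin u,\cos u,0,\dots,0)'$. For small $u$, the vector $(1,-\tan u,0,\dots,0)'$ lies in $\Theta$ and in the kernel of $A_u$, so $\beta(A_u)=\alpha$. By analyticity this holds for every $u$. At $u=\pi/2$ we obtain $\bar P_T(\diag(a,0,\dots,0))\to\alpha$.

Under this prior $B=(b,0,\dots,0)$, $q=(c,0,\dots,0)$ and $Q_r=I+cc'$, where $c=\iota+Pb$. Thus $\delta$ is the Euclidean distance from $\iota$ to the line through $c$, and
\[
\delta^2=\frac{N\|b\|^2}{N+\|b\|^2},\qquad\text{so that}\qquad T\delta^2/\sqrt N\to_pa .
\]
For all large $T$ there is therefore a model with $T\delta^2/\sqrt N\ge a-1$ and $P_T\le\alpha+1/a$. Again let $a$ grow slowly with $T$.
\end{proof}

\end{document}
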